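# The Price of Local Repair in Learning Regular Languages From Lexicographically Ordered Complete Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm of Sempere and García learns a regular language from a lexicographically ordered complete sample. It keeps a minimum-state consistent Deterministic Finite Automaton (DFA), and it repairs each error by redirecting a single old transition. We determine what these two properties cost together. Fix an alphabet of $p\ge2$ symbols, and allow an update to add states and to rewrite at most $r$ entries of the old automaton. With minimum-state consistent hypotheses, the optimal worst-case number of mind changes on $n$-state languages is $\Theta(n^2/r^2+n\log n)$. If the states must also keep their shortest prefixes, it is $\Theta(n^2/r+n\log n)$. If instead one state above the minimum is allowed, it is $\Theta(n\log n)$ for every $r\ge3p+5$. All upper bounds are attained with polynomial update time.

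## 1 Introduction.

Porat and Feldman [6] showed that the regular languages can be identified in the limit from ordered examples without storing them. Sempere and García [7] obtained an algorithm for this task whose hypotheses are all deterministic, consistent with the data, and no larger than the canonical acceptor of the target. Their algorithm is also local. After an error it may add states, but it alters only one transition of the automaton it already has.

The number of mind changes has been studied, without locality, as the number of smallest counterexamples needed for learning. Ibarra and Jiang [4] gave an efficient algorithm that uses $O(pn^3)$ of them. Birkendorf, Böker and Simon [1] reduced this to fewer than $pn^2$, and showed that the optimal order is $pn\log n$ when running time is ignored.

We ask whether a better repair rule can bring the scheme of [7] down to that optimum. It cannot, and the obstacle is the combination of locality with exact minimality. For consistent learners that rewrite at most $r$ old entries per example, the optimal worst-case numbers of mind changes are as follows. The constants depend only on $p$.

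| Hypotheses | Mind changes |
|---|---|
| Minimum-state, and states keep their shortest prefixes | $\Theta(n^2/r+n\log n)$ |
| Minimum-state | $\Theta(n^2/r^2+n\log n)$ |
| At most one state above the minimum, with $r\ge3p+5$ | $\Theta(n\log n)$ |

Thus a learner with minimum-state hypotheses can reach the order $n\log n$ exactly when $r=\Omega(\sqrt{n/\log n})$. One spare state lowers this requirement to a constant. The lower bounds $n^2/r$ and $n^2/r^2$ come from explicit languages and hold for every admissible sequence of hypotheses, so neither randomization nor knowledge of the target helps. We know of no earlier trade-off between mind changes and the size of an update in this setting.

Several tools are borrowed. The description of smallest consistent automata in part 2 is a form of the one known for cover automata [2]. The algorithms use preferred paths in the manner of Sleator and Tarjan [8], Hopcroft's smaller-half argument [3], and the spreading of a reconstruction over later updates [5].

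Part 2 gives the definitions and describes the effect of one example. Part 3 proves the lower bounds. Part 4 presents the matching algorithms, and part 5 bounds their time and space.

## 2 Basic concepts and notation.

The alphabet $\Sigma$ is fixed and has $p\ge2$ symbols. The empty string is $\lambda$, logarithms are binary, and all DFAs are complete.

**Definition 1.** Strings are ordered by length and then alphabetically. For a target language $L$, put $I(u)=+$ if $u\in L$ and $I(u)=-$ otherwise. The sample $M_x$ consists of the pairs $(u,I(u))$ with $u\le x$. Two strings $u,v$ are *distinguishable* under $M_x$ if $I(uz)\ne I(vz)$ for some $z$ with $uz,vz\le x$. The *shortest prefix* of a state is the least string that reaches it.

**Definition 2.** The *entries* of a DFA $A=(Q,\Sigma,\delta,q_0,F)$ are its initial state, the values $\delta(q,a)$, and the *parity* (accepting or rejecting) of each state. A DFA $A'$ is an *$r$-revision* of $A$ if its state set contains $Q$ and at most $r$ entries of $A$ have different values in $A'$.

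The entries of new states are free. An old state may also take on a completely different function in $A'$.

**Definition 3.** A *learner* assigns to each sample $M_x$ a DFA $A_x$ consistent with it. A *step* is the passage from $x$ to $w=\mathrm{succ}(x)$. It is an *error* if $A_x$ misclassifies $w$, and a *mind change* if $A_w\ne A_x$. The learner is:

- *conservative* if it changes its mind only on errors;
- *$r$-local* if $A_w$ is always an $r$-revision of $A_x$;
- *minimal* if $A_x$ always has the least number of states among the DFAs consistent with $M_x$;
- *anchored* if it is minimal and no state ever changes its shortest prefix.

Theorems 1 and 2 of [7] say that the algorithm given there is minimal, since the language of a smallest consistent DFA is itself a possible target. That algorithm is conservative. It is also 1-local: its operation *deltransition* removes one transition, and the other two operations only refill that entry and build new states.

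**Definition 4.** The *signature* $\sigma_x(u)$ is the word of labels $I(uz)$ for all $z$ with $uz\le x$, in increasing order of $z$. A string is a *representative* if it is distinguishable from every smaller string. The set of representatives is $S_x$.

Write $\sqsubseteq$ for the prefix relation. Two strings are indistinguishable exactly when their signatures are comparable under $\sqsubseteq$. If $u<v$, then $|\sigma_x(u)|\ge|\sigma_x(v)|$. We will use the following consequences.

- $S_x$ contains $\lambda$, contains no string greater than $x$, and can only grow with $x$.
- $S_x$ is prefix-closed. Indeed, if $s$ is indistinguishable from $u<s$, then $sa$ is indistinguishable from $ua<sa$.
- For any $u$, the least $s$ with $\sigma_x(u)\sqsubseteq\sigma_x(s)$ is a representative.
- In every DFA consistent with $M_x$, a representative is the shortest prefix of the state it reaches.

The prefixes of all signatures therefore form a binary tree $\mathcal T_x$, whose leaves correspond bijectively to the representatives. A node with two children is a *fork*. We say that a node is *under* $c$ if it is $c$ or a descendant of $c$.

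**Definition 5.** The *tokens* are the strings in $\{\lambda\}\cup S_x\Sigma$. Token $t$ *lies at* the node $\sigma_x(t)$. A *configuration* consists of a state set $Q$, a surjection $\rho:Q\to S_x$ giving each state a *role*, and a *pointer* $\pi(t)\in Q$ for each token. The *target* of $t$ is $\rho(\pi(t))$. The configuration is *valid* if the leaf of each token's target is under that token's node. Its DFA is given by
$$q_0=\pi(\lambda),\qquad \delta(q,a)=\pi(\rho(q)a),\qquad F=\{q:I(\rho(q))=+\}.$$

Each representative is a token and lies at its own leaf. In a valid configuration it is therefore its own target. Induction on length then gives $\delta(q_0,t)=\pi(t)$ for every token $t$.

**Lemma 1** *In the DFA of a valid configuration, a state with role $s$ gives $z$ the label $I(sz)$ whenever $sz\le x$. In particular, this DFA is consistent with $M_x$. The smallest consistent DFAs have $|S_x|$ states, and each of them is the DFA of a valid configuration.*

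Proof

We use induction on $|z|$. The case $z=\lambda$ is the definition of $F$. Let $z=az'$, and let $s'$ be the target of $sa$. Since $\sigma_x(sa)\sqsubseteq\sigma_x(s')$, we have $s'z'\le x$ and $I(s'z')=I(saz')$, so the induction hypothesis applies. Consistency is the case $s=\lambda$.

A valid configuration with $Q=S_x$ exists, and the representatives reach distinct states in any consistent DFA. Hence the minimum size is $|S_x|$, and in a smallest DFA each state is reached by exactly one representative. Take that representative as its role and put $\pi(t)=\delta(q_0,t)$. A token and its target reach the same state, so their signatures are comparable. The latter signature is a leaf, which gives validity. ∎

In the step from $x$ to $w=\mathrm{succ}(x)$, the *active token* is the shortest prefix of $w$ outside $S_x$. The tokens $sa$ with $s\in S_w\setminus S_x$ are *born* in this step. The initial tokens are born at the start.

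**Lemma 2** *A step has the following effects.*

1. *Some leaves are lengthened by one node, and one new leaf is attached to an inner node for each new representative.*
2. *The old representatives stay at their leaves. The active token $t$ descends from an inner node to a child $c$. No other old token moves.*
3. *The DFA of a valid configuration errs on $w$ if and only if the leaf of the target of $t$ is not under $c$. If it does not err, then $S_w=S_x$ and the configuration remains valid.*

Proof

Only the prefixes of $w$ change their signatures, each by one symbol. So every new representative is a prefix of $w$.

Suppose $w=uz$ with $u\notin S_x$. Then $\sigma_x(u)\sqsubseteq\sigma_x(u')$ for some $u'<u$. Since $u'z\le x$, the second signature is longer, and $\sigma_x(u)$ is an inner node. If $\sigma_w(u)$ already belongs to $\mathcal T_x$, it is a prefix of some $\sigma_x(u'')$ longer than $\sigma_x(u)$. Then $u''<u$, and $u\notin S_w$. This proves 1. Statement 2 follows because $t$ is the only token outside $S_x$ that is a prefix of $w$.

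For 3, write $w=tz$ and let $s$ be the target of $t$. The signature of $s$ is longer than that of $t$, so $sz\le x$. By Lemma 1 the DFA gives $w$ the label $I(sz)$, which is the next symbol on the path from $t$ to the leaf of $s$. If this label is correct, then $c\in\mathcal T_x$ and so $t\notin S_w$. Prefix-closure then gives $S_w=S_x$. ∎

Suppose that $L$ has a DFA with at most $n$ states, and put
$$T=pn+1.$$
There are at most $T$ tokens and at most $n-1$ forks. Every error takes a token past a fork. Hence any learner that uses valid configurations makes at most $T(n-1)$ errors. This applies in particular to the algorithm of [7].

## 3 Lower bounds.

We construct a language for which a state with many incoming transitions splits again and again. Each time, a block of more than $r$ transitions ties the old state to one side of the split. All the remaining transitions must then be moved to the other side.

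**The automaton $G$.**

Let $a<b$ be the first two symbols. Any further symbol acts like $b$. Let $K\ge4$ and $B\ge1$ be powers of two, and put $d=\log(KB)$ and $D=K+B$, so that $d\le D$. List $\{a,b\}^d$ in increasing order as
$$u_{1,1},\dots,u_{1,B},\ u_{2,1},\dots,u_{2,B},\ \dots,\ u_{K,1},\dots,u_{K,B}.$$
There are three kinds of states.

- The *tree states* are the strings over $\{a,b\}$ of length less than $d$. They form a prefix tree with initial state $\lambda$, through which $u_{i,j}$ leads to $g_{i,j}$.
- The *grid states* are $g_{i,j}$ for $1\le i\le K$ and $1\le j\le B$. Symbol $a$ takes $g_{i,j}$ to $e_{D+i}$. Symbol $b$ takes it to $g_{i-1,j}$ if $i>1$, and to $e_j$ if $i=1$.
- The *counter states* are $e_0,\dots,e_{D+K}$. Every symbol takes $e_k$ to $e_{\max(k-1,0)}$.

The accepting states are $e_0$ and the grid states. In total there are $2KB+2K+B\le5KB$ states.

The shortest prefix of $e_0$ has length at most $d+2$. For $1\le k\le D$, that of $e_k$ has length at most $d+D+2-k$. The shortest prefix of $e_{D+i}$ is $s_i=u_{i,1}a$.

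For $1\le i<K$, let $w_i=s_{i+1}a^{D+i}$ and let $x_i$ be its predecessor. The sample $M_{x_i}$ of $L(G)$ contains every string of length at most $d+D+i$.

In the next three lemmas, $A$ is any smallest DFA consistent with a sample $M_x$ of $L(G)$, and $[u]$ is the state of $A$ reached by $u$. By part 2, $[u]=[s]$ for a representative $s$ indistinguishable from $u$, and $s$ is a shortest prefix in $G$. The *level* of a state is the least $k$ for which it rejects $b^k$, or $\infty$ if there is none.

**Lemma 3** *Let $x\ge x_2$.*

1. *The states $[u_{i,j}]$ are distinct and accepting, and $[u_{i,j}b]=[u_{i-1,j}]$ for $i>1$. The states $[u_{1,j}b]$ are distinct and rejecting.*
2. *For $1\le i\le K$, the states of level $i$ are exactly $[u_{i,1}],\dots,[u_{i,B}]$. An accepting state that is not of the form $[u_{i,j}]$ has an accepting $a$-successor.*

Proof

The sample contains $ub^k$ whenever $|u|\le d+2$ and $k\le D$. State $g_{i,j}$ rejects $b^k$ exactly when $i\le k<i+j$, and $e_0$ rejects nothing. These suffixes therefore separate all accepting states of $G$. They also separate $e_1,\dots,e_B$.

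Every accepting state of $G$ has a shortest prefix of length at most $d+2$. So if $|u|\le d+2$ and $u$ reaches an accepting state $g$ of $G$, the only representative that can be indistinguishable from $u$ is the shortest prefix of $g$. This proves 1.

Every accepting state of $A$ is reached by the shortest prefix of a grid state or of $e_0$. Statement 2 now follows from consistency. ∎

**Lemma 4** *Let $2\le i<K$ and $x\ge x_i$, and put $Y_i=[s_i]$.*

1. *The string $s_i$ is a representative, and $[u_{i,j}a]=Y_i$ for every $j$.*
2. *If $x=x_i$, at least $(K-i+1)B$ accepting states have $a$-successor $Y_i$.*
3. *If $i\le K-2$ and $x=x_{i+1}$, at most $B$ accepting states have $a$-successor $Y_i$.*

Proof

Let $u=u_{k,j}a$ with $k\ge i$. For every $m<D+i$, the string $ua^m$ is a negative example in the sample.

Let $s$ be a representative outside $\{s_i,\dots,s_K\}$. Choose $m=0$ if $s$ reaches a grid state of $G$, choose $m=d-|s|$ if it reaches a tree state, and choose $m=l$ if it reaches $e_l$. In every case $m<D+i$, and $sa^m$ is a positive example of length at most $d+D+i$. So $s$ is distinguishable from $u$. It follows that $[u]=[s_l]$ for a representative $s_l$ with $l\ge i$.

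If $s_l$ is a representative and $l>i$, then it is distinguishable from $s_i$. This requires a suffix of length at least $D+i$, so
$$w_i\le s_la^{D+i}\le x.$$
For $x=x_i$ this is impossible, which proves 2. For other $x$, the negative example $s_la^{D+i}$ and the smaller positive example $u_{i,j}a\,a^{D+i}$ distinguish $s_l$ from $u_{i,j}a$. This proves 1.

Finally let $x=x_{i+1}$ and $k\ne i$. The suffix $a^{D+\min(i,k)}$ distinguishes $u_{k,j}a$ from $s_i$. Since $Y_i$ is rejecting, Lemma 3 gives 3. ∎

**Lemma 5** *Let $2\le i<K$, $x\ge x_i$ and $B>r$. Let $A'$ be a smallest DFA consistent with $M_{\mathrm{succ}(x)}$ that is an $r$-revision of $A$. Then $s_i$ reaches the same state in $A'$ as in $A$.*

Proof

For each $j$, let $E_j$ consist of the parities and transitions of $[u_{1,j}],\dots,[u_{K,j}]$, together with the parity of $[u_{1,j}b]$. By Lemma 3 these $B$ sets of entries are disjoint. So some $E_j$ is unchanged.

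The state $q=[u_{i,j}]$ then has level $i$ in $A'$, and its $a$-successor is still $Y_i$. By Lemma 3 applied to $A'$, some $u_{i,j'}$ reaches $q$ in $A'$. By Lemma 4 applied to $A'$, the $a$-successor of $q$ is the state reached by $s_i$. ∎

**Theorem 1** *Let $r\ge1$.*

1. *For every $n\ge40r$ there is a language with at most $n$ states on which every minimal $r$-local learner makes at least $n^2/(1600r^2)$ mind changes.*
2. *For every $n\ge20$ there is a language with at most $n$ states on which every anchored $r$-local learner makes at least $n^2/(800r)$ mind changes.*

Proof

For 1, let $B$ be the power of two with $r<B\le2r$. For 2, let $B=1$. Let $K$ be the largest power of two with $5KB\le n$. Then $K\ge4$ and $K>n/(10B)$. The language is $L(G)$.

Fix $2\le i\le K-2$. The state $Y_i$ stays the same from $x_i$ on. In case 1 this is Lemma 5. In case 2 it holds because $s_i$ is the shortest prefix of $Y_i$.

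Consider the number of accepting states with $a$-successor $Y_i$. A mind change lowers it by at most $r$. By Lemma 4, it falls by at least $(K-i)B$ between $x_i$ and $x_{i+1}$. The number of mind changes is therefore at least
$$\frac Br\sum_{i=2}^{K-2}(K-i)=\frac{BK(K-3)}{2r}\ge\frac{BK^2}{8r}\ge\frac{n^2}{800Br}.\qquad∎$$

In particular, the algorithm of [7] makes $\Theta(n^2)$ mind changes in the worst case. No minimal learner with a constant bound on its revisions improves this order.

The remaining term of the lower bounds is known in the counterexample model [1]. We include a short proof for the present definitions.

**Theorem 2** *Every learner makes $\Omega(n\log n)$ mind changes on some language with at most $n$ states.*

Proof

Let $n\ge4$ and $d=\lfloor\log n\rfloor-1$, and let $Z$ be the set of the first $d$ strings. As the examples arrive, label each string of $\{a,b\}^dZ$ contrary to the current hypothesis, and label all other strings negatively. This forces $d2^d$ mind changes.

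The set $Z$ is closed under suffixes. So every quotient of the resulting language is a subset of $Z$, except possibly the quotients by the $2^d-1$ strings over $\{a,b\}$ of length less than $d$. The language thus has fewer than $2^{d+1}\le n$ states. ∎

## 4 Algorithms and properties.

The three algorithms keep a valid configuration and a *preferred* child of every inner node of $\mathcal T_x$. An only child is preferred, and it remains so when a sibling appears. Following preferred children from a node leads to a leaf, whose representative is the *goal* of the node. A token is *aligned* if its target is the goal of its node. By Lemma 2, a step without error keeps aligned tokens aligned.

The *weight* $\omega(c)$ is the number of tokens under $c$. Weights are positive and never decrease. We write $c'$ for the sibling of $c$. A child $c$ of a fork is *overdue* if it is not preferred and $\omega(c)>2\omega(c')$.

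Figure 1 shows the algorithms. The first two have an integer parameter $h\ge1$. All operations refer to the tree and the weights after the new example has been read.

**expand.**

Create one state for each new representative. Give aligned pointers to the active token and to the newborn tokens. By Lemma 2 this restores validity, and it changes only one old pointer.

**flip($c$).**

Make the overdue child $c$ preferred. The DFA does not change, but some tokens may cease to be aligned.

**realign($h$).**

Give aligned pointers to $h$ unaligned tokens, or to all of them if there are fewer.

**exchange($c$).**

Let $q$ and $q'$ be the states whose roles are the goals of $c$ and $c'$. Swap their roles. Redirect each token under $c$ or $c'$ that points to one of these two states to the other one, so that it keeps its target. Then perform flip($c$).

Any other token pointing to $q$ or $q'$ lies at or above the fork, so the configuration stays valid. Aligned tokens stay aligned: those whose goal changes had the goal of $c'$ as their target, and now have the goal of $c$.

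**reset.**

Flip every overdue child of weight at least $h$.

**work.**

This operation belongs to the third algorithm and is described before Theorem 5.

```
Start  : one state with role λ (two for Spare);
         all pointers go to the first state.
Input  : the configuration for M_x and (w,I(w)), w = succ(x).
Output : the configuration for M_w.
Method :
  if the hypothesis misclassifies w then
     expand;  c := the node entered by the active token;
     Anchored(h): if c is overdue then flip(c);
                  realign(h)
     Minimal(h) : if c is overdue then
                     if ω(c) ≤ 2h then exchange(c) else reset;
                  realign(h)
     Spare      : work
  endif
```
Figure 1: The three algorithms.

All three are conservative and make finitely many errors, so they identify every regular language in the limit. None of them needs to know $n$.

Fix a target with at most $n$ states. For a fork $v$, let $\mu(v)$ be the smaller of the final weights of its children. An error is *balanced* if the active token enters a child $c$ and afterwards $\omega(c)\le2\omega(c')$.

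**Lemma 6**

1. *There are at most $3T\log T$ balanced errors.*
2. *Suppose that events occur at forks, that each event at $v$ has a size between $1$ and $\mu(v)$, and that successive sizes at one fork more than double. Then the sizes sum to at most $2T\log T$, and for every $y>0$ at most $2T/y$ events have size at least $y$.*

Proof

Consider the final weights. Passing from a fork to its lighter child, with ties broken arbitrarily, at least halves the weight. So a token is under at most $\log T$ lighter children, and $\sum_v\mu(v)\le T\log T$.

At most $\mu(v)$ tokens ever enter the finally lighter child of $v$. After a balanced error into the other child, that child has weight at most $2\mu(v)$. So at most $3\mu(v)$ balanced errors occur at $v$, which proves 1.

In 2, the sizes at $v$ sum to at most $2\mu(v)$. The nodes of weight at least $y$ form a tree with at most $T/y$ leaves, so at most $T/y$ forks have $\mu(v)\ge y$. Each fork has at most one event with size in $[2^jy,2^{j+1}y)$. Summing $T/(2^jy)$ over $j\ge0$ gives the last bound. ∎

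Give flip($c$) the size $\omega(c')$. The next flip at the same fork has size at least $\omega(c)>2\omega(c')$. So Lemma 6 applies to the flips of the first two algorithms, and each of them makes at most $2T$ flips.

**Lemma 7** *Suppose that a run of Anchored($h$) or Minimal($h$) has at most $R$ steps in which flips make some token unaligned. Then it has at most $RT/h+3T\log T+2T$ errors.*

Proof

Each of these $R$ steps leaves at most $T$ tokens unaligned. That step and every later error realign $h$ of them, or all that remain. So at most $RT/h$ errors begin with an unaligned token present.

In any other error the active token was aligned, and so it enters a child that is not preferred. Either the error is balanced, or this child is overdue and gets flipped. ∎

**Theorem 3** *For every $r\ge1$ there is a conservative anchored $r$-local learner that makes $O(n^2/r+n\log n)$ mind changes on languages with at most $n$ states.*

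Proof

For $r=1$, use expand alone. It makes at most $T(n-1)$ errors.

For $r\ge2$, use Anchored($r-1$). It changes at most $r$ old pointers in a step, and Lemma 7 applies with $R=2T$.

In both cases there is one state per representative and roles never change. Hence the learner is anchored. ∎

**Theorem 4** *Minimal($h$) is minimal and $(4h+2p+2)$-local, and it makes at most $5T^2/h^2+3T\log T+2T$ mind changes. Consequently, for every $r\ge1$ there is a conservative minimal $r$-local learner that makes $O(n^2/r^2+n\log n)$ mind changes on languages with at most $n$ states.*

Proof

There is one state per representative. In an exchange we have $\omega(c)\le2h$ and $\omega(c')<h$, so at most $3h-1$ pointers and two roles change. The two roles account for at most $2(p+1)$ entries. The operations expand and realign change at most $1+h$ further entries. This proves the locality bound.

The *route* of a token is the path from its node to the leaf of its target. We claim the following invariant.

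> (∗) If a route goes from a fork to a child that is not preferred, then the sibling of that child has weight at least $h$.

The growth of the tree and the descent of a token along its route preserve (∗). So do expand and realign, which create routes of preferred edges. So does reset, which prefers only children of weight at least $h$.

Consider exchange($c$). Since $\omega(c')<h$, the invariant shows that every route passing through the fork enters $c'$ and then follows preferred children. All these routes therefore end at the goal of $c'$. After the exchange they enter $c$ and follow preferred children. No other route changes, so (∗) is preserved.

Only resets make tokens unaligned. By Lemma 7 it suffices to show that there are at most $5T/h$ resets. Let a reset be caused by the child $c$ of a fork $v$, so that $\omega(c)>2h$. There are two cases.

- **$\omega(c')\ge h/2$.** The reset includes a flip of size at least $h/2$. By Lemma 6 this happens at most $4T/h$ times.

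- **$\omega(c')<h/2$.** We show that at least $h$ tokens have been born since the previous reset, or since the start if there was none. This case then happens at most $T/h$ times.

  Let $\tau$ be the last earlier step that contained a reset, a flip at $v$, or a descent of the active token from $v$ to $c$. If there is none, let $\tau$ be the start. A node loses its preference only by a flip. So at the end of $\tau$, either $c$ did not exist or it was not preferred. At the start only the former is possible.

  At the end of $\tau$, fewer than $h$ tokens were under $c$. This is clear if $c$ did not exist. Otherwise there are three possibilities.

  - If $\tau$ contained a flip at $v$, then $\omega(c)<\omega(c')/2<h$.
  - If it contained a reset but no flip at $v$, then $\omega(c)<h$ or $\omega(c)\le2\omega(c')<h$.
  - If it contained neither, then the active token entered $c$. By (∗) its route did not lead there, so $\tau$ was an error. As no flip followed, $\omega(c)\le2\omega(c')<h$.

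  Since $\tau$, the weight of $c$ has grown only by births and by the present active token. It now exceeds $2h$, so there have been at least $h$ births.

For the last assertion, take $h=\lfloor(r-2p-2)/4\rfloor$ when $r\ge2p+6$. For smaller $r$, take the 1-local learner of Theorem 3. ∎

**The operation work.**

The algorithm Spare has $|S_x|+1$ states and keeps every token aligned. It carries out exchanges gradually, as *jobs*, one at a time. A *move* is one change of a role or of a pointer. The operation work continues until it has made three moves, or until no job is running and no child is overdue. An interrupted job is suspended immediately after a move and resumes at the next error.

Between jobs there is a *free* state $f$. It duplicates the role of another state, and no token points to it. A new job selects an overdue child $c$ of least depth. Its *size* $y$ is the value of $\omega(c')$ at that moment. Let $s,s'$ be the goals of $c,c'$, and let $q,q'$ be the states other than $f$ with these roles. The job has four stages.

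1. Give $f$ the role $s'$.
2. Repeat the following. If $\omega(c')>2y$, *abandon* the job: call $f$ the donor and $q'$ the receiver, and go to stage 4. Otherwise, if some token under $c'$ points to $q'$, redirect it to $f$. If there is no such token, go to stage 3.
3. In one move, give $q'$ the role $s$ and make $c$ preferred. We call this move the *switch*. Call $q$ the donor and $q'$ the receiver.
4. Redirect to the receiver, one by one, the tokens that point to the donor. The donor then becomes the free state.

When expand has a choice between two states with the same role, it uses the receiver during stage 4 and avoids $f$ at all other times.

At the switch, the tokens pointing to $q'$ are exactly those whose goal changes from $s'$ to $s$. So all tokens stay aligned, and the configuration is valid after every move.

**Theorem 5** *Every hypothesis of Spare has exactly one state more than a smallest consistent DFA. The algorithm is $(3p+5)$-local, and it makes at most $21T\log T+8T$ mind changes on languages with at most $n$ states.*

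Proof

At most two states share a role, so a change of pointer rewrites at most two entries. A change of role rewrites at most $p+1$. A step therefore rewrites at most $2+3(p+1)$ entries.

Let $M$ be the number of errors, which is finite by part 2. Successive job sizes at one fork more than double. Indeed, after an abandoned job of size $y$ both children have weight greater than $2y$. After a switch, the size of the next job is a weight of $c$, which exceeds $2y$. By Lemma 6 there are at most $2T$ jobs, and their sizes sum to at most $2T\log T$.

Stage 2 makes at most $2y$ moves. To see this, note that the redirected tokens are under $c'$ while its weight is at most $2y$. None is redirected twice, because an error takes a token off the path to the leaf of $s'$ forever. For the same reason an abandoned job makes at most $2y$ moves in stage 4.

For a job $J$ that reaches its switch, let $\Delta(J)$ be the set of tokens pointing to $q$ at the switch. These are the tokens on the preferred path starting at $c$. Stage 4 makes at most $|\Delta(J)|$ moves.

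Say that a token is *touched* when it is born and whenever it is the active token of an error. There are at most $T+M$ touches. Call $t\in\Delta(J)$ *old* if $t\in\Delta(J_1)$ for an earlier job $J_1$, and $t$ is not touched between the start of $J_1$ and the switch of $J$. From one touch until the next, a token is old in its third and all later sets $\Delta(J)$, because the second of those jobs starts after the switch of the first. So all the sets $\Delta(J)$ together have at most $2(T+M)$ members that are not old.

We claim that $\Delta(J)$ has at most $2y$ old members. Let $t$ be one, with $J_1$ as above, and let $c_1$ be the child selected by $J_1$. The set of tokens under $c$ only grows, so it suffices to show that $t$ was under $c$ at some moment when $\omega(c)\le2y$. From the start of $J_1$ to the switch of $J$, the token $t$ descends only to preferred children. There are two cases.

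- **The node $c$ is preferred at some time in this interval, before the switch of $J$.** It last lost its preference at the switch of a job for $c'$, of some size $y'$. At that moment $\omega(c)\le2y'<y$, by the test in stage 2 and the doubling of sizes. The token $t$ could not enter $c$ afterwards, so it was already under $c$.

- **The node $c$ is not preferred at any such time.** Then $t$ was under $c$ at the start of $J_1$. At the switch of $J_1$ it also lies on the preferred path starting at $c_1$. The node $c$ is not on this path, since all nodes of the path are preferred after that switch. Hence $c$ is a proper ancestor of $c_1$. As $J_1$ selected an overdue child of least depth, $c$ was not overdue at the start of $J_1$. At that moment $\omega(c)\le2\omega(c')\le2y$.

This proves the claim. A job therefore makes at most $2+4y\le6y$ moves, apart from those for members of $\Delta(J)$ that are not old. The total number of moves is at most $12T\log T+2(T+M)$.

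An error with fewer than three moves ends with no job running and no child overdue. If it has one or two moves, then a job ends in it, and this happens at most $2T$ times. If it has no moves, then the child entered by the active token is neither preferred nor overdue, so the error is balanced. Consequently
$$M\le\tfrac13\bigl(12T\log T+2T+2M\bigr)+2T+3T\log T,$$
which gives $M\le21T\log T+8T$. ∎

Theorems 1 to 5 establish the table in the Introduction. When $n<40r$, the term $n^2/r^2$ is bounded by a constant, so Theorem 2 alone gives the lower bound in the second row.

## 5 Complexity.

Let $m=|w|$. Signatures can be exponentially long in $m$, so the tree is never written out.

### 5.1 Time complexity.

- *A step without error.* The hypothesis is run on $w$, which takes $O(m)$ transitions. No stored information changes.

- *Recovering the tree after an error.* A position in a signature is named by the corresponding suffix $z$. For two tokens, breadth-first search in $A_x\times A_x$ finds the least suffix that separates their states. Since $A_x$ is consistent, comparing the two resulting strings with $x$ gives the first difference between the old signatures, if there is one. The new positions, which involve $w$, are checked directly. These comparisons determine $S_w$, the forks, the places of the tokens among the forks, and hence all weights and goals. This takes time polynomial in $n$ and $m$.

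- *The remaining operations.* Each is polynomial in the number of tokens and forks.

The update time is therefore polynomial in $n$ and $m$. Since only errors require any action, the algorithms also work when they are given just $I(\lambda)$ and the successive smallest counterexamples.

### 5.2 Space complexity.

Between examples, the algorithms store the prefix tree of $S_x$, the configuration, the preferred child of each fork, and at most one job. A fork can be named by two representatives whose paths separate there. For the fixed alphabet this takes $O(n\log n)$ bits. An update uses additional space polynomial in $n$ and $m$, and the sample is never stored.

## References

[1] A. Birkendorf, A. Böker, H. U. Simon. Learning deterministic finite automata from smallest counterexamples. *SIAM Journal on Discrete Mathematics*, 13, pp. 465–491, 2000.

[2] C. Câmpeanu, N. Sântean, S. Yu. Minimal cover-automata for finite languages. *Theoretical Computer Science*, 267, pp. 3–16, 2001.

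[3] J. Hopcroft. An $n\log n$ algorithm for minimizing states in a finite automaton. *Theory of Machines and Computations*, pp. 189–196. Academic Press, 1971.

[4] O. H. Ibarra, T. Jiang. Learning regular languages from counterexamples. *Journal of Computer and System Sciences*, 43, pp. 299–316, 1991.

[5] M. H. Overmars. *The Design of Dynamic Data Structures.* Lecture Notes in Computer Science 156. Springer, 1983.

[6] S. Porat, J. Feldman. Learning automata from ordered examples. *Machine Learning*, 7, pp. 109–138, 1991.

[7] J. M. Sempere, P. García. *A New Regular Language Learning Algorithm From Lexicographically Ordered Complete Samples.* Universidad Politécnica de Valencia.

[8] D. D. Sleator, R. E. Tarjan. A data structure for dynamic trees. *Journal of Computer and System Sciences*, 26, pp. 362–391, 1983.
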